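\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tc}{\widetilde{c}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Optimal Transport Relaxations\\without Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the statistical learning bound of Mahdian, Blanchet
and Glynn for their relaxation of the optimal transport problem. The original
proof controls an empirical process over all Lipschitz functions. Ours applies
Hoeffding's inequality to one function, built from a Kantorovich potential of
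the population problem. It also shows that the covering number terms in the
bound can be deleted. A scale factor missing from the printed statement must
be restored, as we show by a counterexample. We also reprove the dual
representation of the relaxed cost, using a separating line in the plane and
the law of large numbers, with no minimax or measurable selection theorem.
\end{abstract}

\section{Introduction}

The optimal transport cost $D_{\tc}(\mu_\infty,\nu)$ between a population law
$\mu_\infty$ and a target $\nu$ usually has to be estimated from an empirical
measure $\mu_n$. Mahdian, Blanchet and Glynn \cite{MBG} proposed the estimator
\[
G_\delta(\mu_n,\nu)=\inf\{D_{\tc}(\mu,\nu):D_c(\mu,\mu_n)\le\delta\},
\]
which lets the data move within a transport budget $\delta$ before the cost is
computed. Their theory has two principal results. One represents $G_\delta$
through a one-parameter family of ordinary transport problems
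\cite[Theorem 2]{MBG}. The other, which builds on it and which we regard as
the main theorem, is an upper confidence bound
\begin{equation}\label{eq:shape}
G_0(\mu_\infty,\nu)\le G_\delta(\mu_n,\nu)+\text{sampling error}
+\text{correction for }\delta
\end{equation}
\cite[Theorem 4]{MBG}. We prove both. Theorem numbers and constants refer to
the arXiv text \cite{MBG}; a conference version appeared as \cite{MBG2}.

The proof of \eqref{eq:shape} in \cite{MBG} uses the representation theorem,
Kantorovich duality, McDiarmid's inequality, a Rademacher complexity bound, and
the entropy estimate for Lipschitz classes in \cite{LB}. Most of this can be
avoided, because \eqref{eq:shape} asks only for a \emph{lower} bound on the
empirical cost. Any feasible pair of dual potentials gives such a bound. We
take the pair that is optimal for $(\mu_\infty,\nu)$. It does not depend on
the sample, so the only random quantity left is an average of bounded i.i.d.\
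variables. The resulting proof, in Appendix \ref{apx:main}, uses only classical
Kantorovich duality and Hoeffding's inequality. It does not use the
representation theorem, and its sampling error is of order $n^{-1/2}$ on every
compact metric space.

The principle of testing a sampled problem at the population optimizer is old.
It accounts for the one-sided bias of sampled optimal values in stochastic
programming \cite{MMW}, and it is central to the analysis of entropic
transport in \cite{RS}. Concentration of a single function also underlies the
guarantees of Gao \cite{Gao} for distributionally robust optimization. The
closest argument that we know concerns unrelaxed Wasserstein distances. It
first shows that the plug-in cost is biased upward, and then concentrates that
cost about its mean. Both facts are recorded in \cite[Section 2]{PS}, and they
are combined for the distance of order one, through bounded differences, in
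\cite[Appendix E.1]{DFL}. Fixing the potential removes the separate bias step
and the need to concentrate a nonlinear statistic. Our contribution is to
observe that this classical device proves the whole of \cite[Theorem 4]{MBG},
including the relaxation.

The representation theorem is proved in \cite{MBG} with Sion's theorem and
multipliers in spaces of continuous functions. For the related robust
optimization problem with one fixed marginal, Zhang, Yang and Gao \cite{ZYG}
showed that convexity in the scalar budget suffices, provided that expectation
and pointwise optimization can be interchanged. For general costs on Polish
spaces they justify the interchange by measurable projection and selection
theorems. We follow them in dualizing only the budget, here by the textbook
separation argument for a Lagrange multiplier. The interchange that we need is
familiar from matching problems \cite{CE}. We prove it by optimizing along one
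typical sample path and taking a weak limit, so that no selection has to be
measurable. This step uses Varadarajan's argument for the convergence of
empirical measures \cite{Var}, and it is in the spirit of the passage from
point masses to general measures in \cite{SS}.

Section \ref{sec:form} fixes notation and states the representation theorem.
Section \ref{sec:stat} states the statistical bound and compares it with the
version printed in \cite{MBG}, which needs a correction. All proofs are in the
Appendix.

\section{Problem Formulation and Tractability}\label{sec:form}

Let $\cS_X$ and $\cS_Y$ be compact metric spaces, and let $\Pi(\mu,\nu)$ denote
the set of couplings of two Borel probability measures. For a lower
semicontinuous cost $a\ge0$, put
\[
D_a(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\E_\pi a\in[0,\infty].
\]
The minimum exists by two standard facts: the probability measures on a compact
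metric space form a weakly compact metrizable set, and $\pi\mapsto\E_\pi a$ is
weakly lower semicontinuous.

Fix lower semicontinuous costs $\tc:\cS_X\times\cS_Y\to[0,\infty)$ and
$c:\cS_X\times\cS_X\to[0,\infty)$, with $c(x,x)=0$. The relaxed cost is
\[
G_\delta(\mu_0,\nu)=\inf_{\mu\in\cD_\delta(\mu_0)}D_{\tc}(\mu,\nu),
\qquad
\cD_\delta(\mu_0)=\{\mu:D_c(\mu,\mu_0)\le\delta\}.
\]
The arguments of $D_c$ are ordered as in the proof of \cite[Theorem 2]{MBG};
this matters only for asymmetric $c$. For $\lambda\ge0$, define
\[
c_\lambda(w,y)=\min_{x\in\cS_X}\{\tc(x,y)+\lambda c(x,w)\}.
\]
This is $-h(w,y,\lambda)$ in the notation of \cite{MBG}. It is lower
semicontinuous because $\cS_X$ is compact, and the choice $x=w$ shows that
$0\le c_\lambda\le\tc$.

\begin{thm}\label{thm:rep}
For every $\delta\ge0$,
\begin{equation}\label{eq:rep}
G_\delta(\mu_0,\nu)=\sup_{\lambda\ge0}
\{D_{c_\lambda}(\mu_0,\nu)-\lambda\delta\}.
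\end{equation}
The supremum is attained if $\delta>0$.
\end{thm}

After a change of sign, this is \cite[Theorem 2]{MBG}. The costs need not be
bounded, and both sides may be infinite.

\begin{remark}
The statement in \cite{MBG} is written with an attained optimum in $\lambda$,
which can fail at $\delta=0$. On $[0,1]$, let both costs be the squared
distance and let $\mu_0,\nu$ be the point masses at $0,1$. Then
$D_{c_\lambda}(\mu_0,\nu)=\lambda/(1+\lambda)<1=G_0(\mu_0,\nu)$ for all
$\lambda$.
\end{remark}

\section{The Statistics of the Relaxed Problem}\label{sec:stat}

Now let $\cS_X=\cS_Y=\cS$, with metric $d$ and diameter $\Delta$, and let
$c=d^k$ with $k\ge1$. Thus $G_0=D_{\tc}$. Let $\mu_n$ be the empirical measure
of i.i.d.\ observations $X_1,\dots,X_n$ with law $\mu_\infty$.

Assume that $\tc$ is Lipschitz. Let $L$ and $K_\lambda$ be any constants such
that, for all $y$, the function $\tc(\cdot,y)$ is $L$-Lipschitz and
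$c_\lambda(\cdot,y)$ is $K_\lambda$-Lipschitz. The constants $L(\tc)$ and
$K_\lambda$ of \cite{MBG} have these properties. That paper considers two
parameter regimes, each with its own correction $q$:
\[
\begin{array}{lllll}
\text{(a)}& k=1,& \delta\ge0,& \lambda>L,& q=\lambda\delta;\\[3pt]
\text{(b)}& k>1,& \delta>0,& \lambda=\delta^{-(k-1)/k},&
q=\bigl(2L^{k/(k-1)}+1\bigr)\delta^{1/k}.
\end{array}
\]
Throughout this section we are in one of these regimes. For $\rho\in(0,1)$,
write
\[
s=\sqrt{\frac{\log(1/\rho)}{2n}}.
\]

\begin{thm}\label{thm:main}
With probability at least $1-\rho$,
\[
G_0(\mu_\infty,\nu)\le G_\delta(\mu_n,\nu)+K_\lambda\Delta\,s+q.
\]
\end{thm}

To compare this with \cite{MBG}, let $\cN(r)$ be the least number of closed
balls of radius $r$ that cover $\cS$. For $\zeta>0$, put
\[
\cE=4\zeta K_\lambda+\frac{8\sqrt2K_\lambda}{\sqrt n}
\int_{\zeta/4}^{4\Delta}
\sqrt{\cN(\xi/4)\log\bigl(2\lceil2\Delta/\xi\rceil+1\bigr)}\,d\xi,
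\]
where an integral over an empty range is zero. As printed,
\cite[Theorem 4]{MBG} asserts that, with probability at least $1-\rho$,
\begin{equation}\label{eq:printed}
G_0(\mu_\infty,\nu)\le G_\delta(\mu_n,\nu)+s+\cE+q.
\end{equation}
It also assumes that the dimension is at least two, which we do not need.

The term $s$ in \eqref{eq:printed} should be $K_\lambda\Delta\,s$. This factor
is present in the tail bound of \cite[Proposition 1]{MBG} and is lost when that
bound is inverted in \cite[Proposition 2]{MBG}. Since $\cE\ge0$,
Theorem \ref{thm:main} implies the corrected statement for all values of the
parameters. The next result shows that a correction is unavoidable, although
the printed inequality survives at every practical confidence level.

\begin{prop}\label{prop:printed}
If $K_\lambda\Delta\le1$ or $\rho\ge e^{-4096}$, then \eqref{eq:printed} holds
with probability at least $1-\rho$. For every $k\ge1$, there is an example on
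$[0,1]^2$ in which \eqref{eq:printed} fails with probability greater than
$\rho$.
\end{prop}

A remark following \cite[Theorem 4]{MBG} exchanges $\mu_n$ and $\mu_\infty$ in
order to obtain a two-sided interval. In that direction the potential depends
on the sample, and covering numbers do enter. For completeness we prove this
too, by the multiscale method of Dudley \cite{Dud}; see also \cite{BLG}. It
plays no part in the proof of Theorem \ref{thm:main}.

\begin{prop}\label{prop:reverse}
With probability at least $1-\rho$,
\[
G_0(\mu_n,\nu)\le G_\delta(\mu_\infty,\nu)+K_\lambda\Delta\,s+\cE+q.
\]
\end{prop}

\appendix

\section{Proof of Theorem \ref{thm:rep}}

Let $\Gamma$ be the convex, weakly compact set of laws of triples $(X,W,Y)$
with $W\sim\mu_0$ and $Y\sim\nu$. The functionals
$A(\gamma)=\E_\gamma\tc(X,Y)$ and $B(\gamma)=\E_\gamma c(X,W)$ are affine and
lower semicontinuous, with values in $[0,\infty]$. The gluing lemma
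\cite[Lemma 7.6]{Vil} says that laws of $(X,W)$ and $(X,Y)$ with the same
$X$-marginal extend to a law of $(X,W,Y)$. Hence
\[
G_\delta(\mu_0,\nu)=\inf\{A(\gamma):\gamma\in\Gamma,\ B(\gamma)\le\delta\}.
\]
Integrating $c_\lambda(W,Y)\le\tc(X,Y)+\lambda c(X,W)$ gives ``$\ge$'' in
\eqref{eq:rep}. For the converse, fix a real number $t<G_\delta(\mu_0,\nu)$.

\paragraph{Separation.} The planar set
\[
C=\{(a,b)\in\mathbb{R}^2:A(\gamma)\le a\text{ and }B(\gamma)\le b
\text{ for some }\gamma\in\Gamma\}
\]
is convex, is closed by compactness and lower semicontinuity, and misses
$(t,\delta)$. So there are $u,v$ with $\inf_C(ua+vb)>ut+v\delta$. We may take
$u,v>0$. This is trivial if $C$ is empty. Otherwise $C+\mathbb{R}_+^2=C$ forces
$u,v\ge0$, and since $C\subset\mathbb{R}_+^2$, the strict inequality survives a
small increase of both. With $\lambda=v/u>0$ we obtain
\begin{equation}\label{eq:sep}
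A(\gamma)+\lambda B(\gamma)>t+\lambda\delta\qquad\text{for all }\gamma\in\Gamma,
\end{equation}
including those $\gamma$ for which $A$ or $B$ is infinite.

\paragraph{Sampling.} Let $\pi$ be optimal for $D_{c_\lambda}(\mu_0,\nu)$.
Apply the strong law of large numbers under $\pi$ to the nonnegative function
$c_\lambda$, whose mean may be infinite, and to a countable dense set of
continuous functions on $\cS_X\times\cS_Y$. Fix one sample path
$(w_i,y_i)_{i\ge1}$ on which all these averages converge to their means. Its
empirical measures converge weakly to $\pi$.

For each $i$, choose $x_i$ attaining the minimum in $c_\lambda(w_i,y_i)$. Let
$\gamma$ be a weak limit point of the empirical measures of the triples
$(x_i,w_i,y_i)$. Its $(W,Y)$-marginal is $\pi$, so $\gamma\in\Gamma$. By
\eqref{eq:sep} and lower semicontinuity,
\[
t+\lambda\delta<A(\gamma)+\lambda B(\gamma)
\le\lim_{m\to\infty}\frac1m\sum_{i=1}^mc_\lambda(w_i,y_i)
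=D_{c_\lambda}(\mu_0,\nu).
\]
As $t<G_\delta(\mu_0,\nu)$ was arbitrary, \eqref{eq:rep} follows.

\paragraph{Attainment.} Let $\delta>0$ and
$\psi(\lambda)=D_{c_\lambda}(\mu_0,\nu)$. If $\psi(1)=\infty$, then $\lambda=1$
attains the supremum. Otherwise fix $\pi\in\Pi(\mu_0,\nu)$ with
$\E_\pi c_1<\infty$. Since $c_\lambda\le\max(1,\lambda)c_1$, the concave
function $\psi$ is finite, and hence continuous on $(0,\infty)$. As
$\lambda\downarrow0$, the function $c_\lambda$ decreases to $c_0$, which
depends only on $y$. Dominated convergence gives
\[
\psi(0)\le\psi(\lambda)\le\E_\pi c_\lambda\longrightarrow\E_\pi c_0=\psi(0).
\]
For $\lambda\ge1$ we have $c_\lambda/\lambda\le\min(c_1,\tc/\lambda)$, so
dominated convergence also gives $\psi(\lambda)/\lambda\to0$ as
$\lambda\to\infty$. Thus $\psi(\lambda)-\lambda\delta$ is continuous on
$[0,\infty)$ and tends to $-\infty$, so it has a maximum. \qed

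\section{Proof of Theorem \ref{thm:main} and Additional Comments}

\subsection{Proof of Theorem \ref{thm:main}}\label{apx:main}

We use two classical results.
\begin{itemize}
\item \emph{Kantorovich duality} \cite[Proposition 1.11 and Theorem 1.39]{San}.
Since $\tc$ is continuous and $\cS$ is compact, there are continuous functions
$\alpha,\beta$ with
\[
\alpha(x)=\min_y\{\tc(x,y)-\beta(y)\},\qquad
D_{\tc}(\mu_\infty,\nu)=\E_{\mu_\infty}\alpha+\E_\nu\beta.
\]
\item \emph{Hoeffding's inequality} \cite[Theorem 2]{Hoe}. If a fixed Borel
function $f$ takes values in an interval of length $b$, then
$\E_{\mu_\infty}f-\E_{\mu_n}f\le bs$ with probability at least $1-\rho$.
\end{itemize}

First note that
\begin{equation}\label{eq:scalar}
Lt-\lambda t^k\le q-\lambda\delta\qquad\text{for all }t\ge0.
\end{equation}
In regime (a) this is clear. In regime (b) the left side is positive only if
$t<L^{1/(k-1)}\delta^{1/k}$, so it is at most $L^{k/(k-1)}\delta^{1/k}$, which
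is half the right side.

Define the nonrandom function
\[
f(w)=\min_x\{\alpha(x)+\lambda d^k(x,w)\}=\min_y\{c_\lambda(w,y)-\beta(y)\}.
\]
The two expressions agree because each is the minimum of
$\tc(x,y)-\beta(y)+\lambda d^k(x,w)$ over $(x,y)$. Minima preserve Lipschitz
constants, so $\alpha$ is $L$-Lipschitz and, by the second expression, $f$ is
$K_\lambda$-Lipschitz. The first expression and \eqref{eq:scalar} then give
\begin{equation}\label{eq:sandwich}
\alpha(w)-(q-\lambda\delta)\le f(w)\le\alpha(x)+\lambda d^k(x,w)
\qquad\text{for all }x,w.
\end{equation}

Let $\mu\in\cD_\delta(\mu_n)$. Since $\alpha(x)+\beta(y)\le\tc(x,y)$, we have
$D_{\tc}(\mu,\nu)\ge\E_\mu\alpha+\E_\nu\beta$. Integrate the left inequality in
\eqref{eq:sandwich} against $\mu_\infty$, and the right one against an optimal
coupling for $D_c(\mu,\mu_n)$. This yields
\begin{equation}\label{eq:key}
G_0(\mu_\infty,\nu)-D_{\tc}(\mu,\nu)
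\le\E_{\mu_\infty}\alpha-\E_\mu\alpha
\le\E_{\mu_\infty}f-\E_{\mu_n}f+q.
\end{equation}
The right side does not involve $\mu$. By Hoeffding's inequality with
$b=K_\lambda\Delta$, it is at most $K_\lambda\Delta\,s+q$ with probability at
least $1-\rho$. Taking the supremum over $\mu$ completes the proof. \qed

\subsection{Additional Comments}

The function $f$ serves only to reproduce the constant $K_\lambda$ of
\cite{MBG}. Jensen's inequality gives
$\E_{\mu_n}\alpha-\E_\mu\alpha\le L\delta^{1/k}$ for every
$\mu\in\cD_\delta(\mu_n)$. Combine this with the first inequality in
\eqref{eq:key}, and apply Hoeffding's inequality to $\alpha$ itself. With
probability at least $1-\rho$, simultaneously for all $\delta\ge0$ and $k\ge1$,
\[
G_0(\mu_\infty,\nu)\le G_\delta(\mu_n,\nu)
+L\Delta\sqrt{\frac{\log(1/\rho)}{2n}}+L\delta^{1/k}.
\]
Here, as in Theorem \ref{thm:main} and \cite[Theorem 4]{MBG}, the target $\nu$
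is fixed and does not depend on the sample.

\section{Proof of Proposition \ref{prop:printed}}

If $K_\lambda\Delta\le1$, apply Theorem \ref{thm:main}. Suppose next that
$\rho\ge e^{-4096}$. If $\zeta\ge\Delta/4$, then
$\cE\ge K_\lambda\Delta\ge\E_{\mu_\infty}f-\E_{\mu_n}f$, so \eqref{eq:key}
gives \eqref{eq:printed} for every sample. If $\zeta<\Delta/4$, the integral in
$\cE$ is at least $\frac{63}{16}\Delta\sqrt{\log3}\ge4\Delta$. Therefore
\[
\cE\ge\frac{32\sqrt2\,K_\lambda\Delta}{\sqrt n}
=K_\lambda\Delta\sqrt{\frac{4096}{2n}}\ge K_\lambda\Delta\,s,
\]
and Theorem \ref{thm:main} applies again.

For the counterexample, give $\cS=[0,1]^2$ the Euclidean metric and take
$\tc=2d$. Let $\nu$ be the point mass at $(0,0)$, and let $\mu_\infty$ be
uniform on $\{(0,0),(1,0)\}$. Then $G_0(\mu_\infty,\nu)=1$. In either regime,
fix $\delta>0$ and $\lambda$ with $q\le1/10$, and then fix $\zeta$ with
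$4\zeta K_\lambda\le1/10$. Take $\rho=e^{-n}$, so that $s=1/\sqrt2$. The
integral in $\cE$ is finite and independent of $n$, so
\[
\lim_{n\to\infty}(s+\cE+q)\le\frac1{\sqrt2}+\frac15<1.
\]
With probability $2^{-n}>\rho$, every observation equals $(0,0)$. On that event
$\mu_n=\nu$ and $G_\delta(\mu_n,\nu)=0$, so \eqref{eq:printed} fails when $n$
is large. \qed

\section{Proof of Proposition \ref{prop:reverse}}

The derivation of \eqref{eq:key} is deterministic and applies to any two
probability measures. Exchanging $\mu_n$ and $\mu_\infty$ gives
\[
G_0(\mu_n,\nu)\le G_\delta(\mu_\infty,\nu)+K_\lambda Z+q,
\qquad Z=\sup_{g}\int g\,d(\mu_n-\mu_\infty),
\]
where $g$ ranges over the $1$-Lipschitz functions. McDiarmid's inequality
\cite[Theorem 6.2]{BLM} states that if changing one of $n$ independent
arguments changes a function by at most $b/n$, then the function exceeds its
mean by more than $bs$ with probability at most $\rho$. It applies to $Z$ with
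$b=\Delta$. It remains to show that $K_\lambda\E Z\le\cE$.

Let $r_j=2^j\zeta$, and let $J\ge0$ be the first index with $r_J\ge\Delta$.
Choose nonrandom Borel maps $T_j:\cS\to\cS$ that take at most $\cN(r_j)$ values
and move each point by at most $r_j$. Put $\sigma_{-1}=\mu_n-\mu_\infty$, and
let $\sigma_j$ be the image of $\sigma_{j-1}$ under $T_j$. Since $T_J$ is
constant, $\sigma_J=0$. Write $\|\sigma\|=|\sigma|(\cS)$. For $1$-Lipschitz
$g$,
\[
\int g\,d\sigma_{-1}=\sum_{j=0}^J\int(g-g\circ T_j)\,d\sigma_{j-1}
\le2\zeta+\sum_{j=0}^{J-1}2r_j\|\sigma_j\|.
\]
For $j\ge0$, the measure $\sigma_j$ is the empirical error of an i.i.d.\ sample
from a law $(p_i)$ on at most $\cN(r_j)$ points. By Cauchy--Schwarz,
$\E\|\sigma_j\|\le\sum_i\sqrt{p_i/n}\le\sqrt{\cN(r_j)/n}$. Since $\cN$ is
nonincreasing,
$2r_j\sqrt{\cN(r_j)}\le\int_{2r_j}^{4r_j}\sqrt{\cN(\xi/4)}\,d\xi$. Summing over
$j<J$, we get
\[
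K_\lambda\E Z\le2\zeta K_\lambda+\frac{K_\lambda}{\sqrt n}
\int_{2\zeta}^{4\Delta}\sqrt{\cN(\xi/4)}\,d\xi\le\cE,
\]
as required. \qed

\end{document}
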